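# Uniform Additivity from the Chain Rule and Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entropic formula for a channel is most useful when it is additive. Cross, Li and Smith classified the formulas, with any number of auxiliary variables, that are finite on some channel and uniformly additive with respect to a standard decoupling. They found that the classical and quantum answers agree. Their proof works through the decouplings one class at a time. We give a shorter proof that treats all standard decouplings at once. The chain rule and one cancellation supply the additive formulas, and secret sharing of at most two independent bits supplies the inequalities that exclude all others. The argument does not depend on the number of channel outputs, so the classification extends, under the same hypotheses, to any finite number of outputs.

---

Optimal rates in information theory are typically obtained by maximizing a linear combination of entropies over inputs to many uses of a channel. If the maximum is additive, a single use is enough. This is what makes the capacity of a classical channel [1] and the entanglement-assisted capacity of a quantum channel [2] tractable. Cross, Li and Smith [3] identified a pattern common to such additivity proofs, named it uniform additivity, and determined which formulas follow it. We give a simpler proof of their classification.

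Let $\Omega$ be the finite set of outputs of a channel $\mathcal N$. In [3], $\Omega=\{B,E\}$ consists of the receiver and the environment. Acting with $\mathcal N$ on the $A$ part of a state $\phi_{V_1\dots V_nA}$ gives a state of the outputs and the auxiliary variables $V_i$. An *entropic formula* is

$$
f_\alpha(\mathcal N)=\sup_\phi f_\alpha(\mathcal N,\phi),\qquad 
f_\alpha(\mathcal N,\phi)=\sum_{J\subseteq[n]}\ \sum_{s\subseteq\Omega}\alpha_{s,J}\,H(sV_J),
$$

where $V_J$ collects the $V_i$ with $i\in J$. The terms with a given $J$ form a *block*, which is *balanced* if its coefficients sum to zero. The coefficient $\alpha_{\varnothing,\varnothing}$ multiplies $H(\varnothing)=0$, and we choose it so that the block $J=\varnothing$ is balanced.

For two channels used in parallel, write $s_1$ and $s_2$ for the outputs of the first and second channel with labels in $s$. A *standard decoupling* turns a joint input into an input for each channel by adjoining some outputs of the other channel to the auxiliary variables. The first channel uses $\tilde V_i=V_i\,b^i_2$ and the second uses $\hat V_i=V_i\,a^i_1$. Here the sets $a^i\subseteq\Omega$ are pairwise disjoint, and so are the sets $b^i\subseteq\Omega$. Put $a^J=\bigcup_{i\in J}a^i$ and $b^J=\bigcup_{i\in J}b^i$. The sum of the two decoupled values of $f_\alpha$, minus the joint value, is

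$$
\Delta=\sum_{J,s}\alpha_{s,J}\big[H(s_1b^J_2V_J)+H(a^J_1s_2V_J)-H(s_1s_2V_J)\big].\tag{1}
$$

The formula is *uniformly additive* with respect to the decoupling if $\Delta\ge0$ for all channels and inputs. This implies $f_\alpha(\mathcal N\otimes\mathcal M)=f_\alpha(\mathcal N)+f_\alpha(\mathcal M)$, since product inputs give the opposite inequality.

The main simplification is to state the answer in a form that covers every pair $a,b\subseteq\Omega$. Define the *elementary formulas* for $(a,b)$ to be:

- **(R1)** $H(yV)-H(xV)$, where $x\subseteq y$, the set $y$ contains both $a$ and $b$, and $x$ contains at least one of them;
- **(R2)** $H(xV)-H(yV)$, where $x\subseteq y$, the set $x$ is contained in both $a$ and $b$, and $y$ is contained in at least one of them;
- **(R3)** $\pm[H(aV)-H(bV)]$.

A family of subsets of $\Omega$ is an *up-set* if it is closed under taking supersets, and a *down-set* if it is closed under taking subsets. Call $s$ *exceptional* if $s\in\{a,b\}$, $s\supseteq a\cup b$, or $s\subseteq a\cap b$. The *conditions* for $(a,b)$ on a block $(\alpha_s)$ are:

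- **(C1)** $\sum_{s\in W}\alpha_s\ge0$ for every up-set or down-set $W$ with $a,b\notin W$;
- **(C2)** $\alpha_s\le0$ if $s$ is not exceptional;
- **(C3)** $\alpha_s\ge0$ if $s$ is comparable, under inclusion, with neither $a$ nor $b$.

**Theorem.** *Fix a finite set $\Omega$, an integer $n\ge0$ and a standard decoupling. The following are equivalent.*

1. *For quantum states and channels, $f_\alpha$ is finite on some channel and uniformly additive with respect to the decoupling.*
2. *The same holds for classical states and channels.*
3. *Every block $J$ is balanced and satisfies (C1)–(C3) for $(a^J,b^J)$.*
4. *Every block $J$ is a nonnegative combination of the elementary formulas for $(a^J,b^J)$, with $V=V_J$.*

Table I writes out the two lists for $\Omega=\{B,E\}$. Its first row, with $V$ trivial, is the cone without auxiliary variables, Eqs. (4) and (5) of [3]. Its last five rows are Figure 5 of [3]. Statements 3 and 4 constrain each block separately, which gives the separation of variables in Theorem G.1 of [3]. The equivalence of 1 and 2 is the coincidence of the classical and quantum cones. So the theorem contains the whole classification.

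| $(a,b)$ | Conditions on a balanced block | Generators |
|---|---|---|
| $(\varnothing,\varnothing)$ | $\alpha_{BEV}\ge0$, $\ \alpha_{BV}+\alpha_{BEV}\ge0$, $\ \alpha_{EV}+\alpha_{BEV}\ge0$, $\ \alpha_{BV}+\alpha_{EV}+\alpha_{BEV}\ge0$ | $H(B\vert V)$, $H(E\vert V)$, $H(B\vert EV)$, $H(E\vert BV)$ |
| $(B,\varnothing)$ | $\alpha_{EV}+\alpha_{BEV}\ge0$, $\ \alpha_{EV}\le0$ | $H(B\vert EV)$, $H(E\vert BV)$, $\pm H(B\vert V)$ |
| $(BE,BE)$ | $\alpha_V\ge0$, $\ \alpha_V+\alpha_{BV}\ge0$, $\ \alpha_V+\alpha_{EV}\ge0$, $\ \alpha_V+\alpha_{BV}+\alpha_{EV}\ge0$ | $-H(B\vert V)$, $-H(E\vert V)$, $-H(B\vert EV)$, $-H(E\vert BV)$ |
| $(BE,E)$ | $\alpha_V+\alpha_{BV}\ge0$, $\ \alpha_{BV}\le0$ | $-H(BE\vert V)$, $-H(B\vert V)$, $\pm H(B\vert EV)$ |
| $(BE,\varnothing)$ | $\alpha_{BV}\le0$, $\ \alpha_{EV}\le0$ | $H(E\vert BV)$, $-H(E\vert V)$, $\pm H(BE\vert V)$ |
| $(B,B)$ | $\alpha_V\ge0$, $\ \alpha_{BEV}\ge0$, $\ \alpha_{EV}=0$ | $-H(B\vert V)$, $H(E\vert BV)$ |
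| $(B,E)$ | $\alpha_V\ge0$, $\ \alpha_{BEV}\ge0$ | $H(E\vert BV)$, $-H(E\vert V)$, $\pm[H(EV)-H(BV)]$ |

*Table I. The theorem for two outputs, with redundant entries omitted and $\alpha_{sV}$ denoting the coefficient of $H(sV)$. The other nine pairs arise by exchanging $a$ with $b$, or $B$ with $E$. The table is not used in the proof.*

The proof in [3] tabulates thirty-two entropic expressions and reduces the sixteen decouplings to five by symmetries, one of which is purification. It proves necessity and sufficiency for each of the five, and again for formulas without auxiliary variables. It also uses two separation arguments, one with a Pauli twirl and one with a one-time pad. We keep three ideas from that paper: the argument that blocks are balanced, the resulting form of $\Delta$, and the one-time pad. The tables, the reduction to five classes, the separate cases and the twirl are no longer needed. A further result of [3], which reduces certain non-standard decouplings to standard ones, is neither used nor reproved here.

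Secret sharing for an arbitrary up-set is due to Ito, Saito and Nishizeki [4], and we use the construction of Benaloh and Leichter [5]. Ibinson, Linden and Winter [6] and Alhejji and Smith [7] have used such schemes to realize indicator functions of up-sets in other entropic cones. We apply that idea to two channels at once.

Levin, Shlosberg, Siddhu and Smith [8] carried the method of [3] over to balanced formulas for tripartite states. With one auxiliary variable, they solved five of the eight classes of decouplings and gave inner and outer bounds for the other three. Our proof determines those three cones as well (Appendix F).

## I. Methods

When all blocks are balanced, we may add to the bracket in Eq. (1) any quantity that does not depend on $s$. Subtracting $H(a^J_1b^J_2V_J)$, as in [3], and writing the result in terms of mutual informations gives

$$
\Delta=\sum_{J,s}\alpha_{s,J}\,\delta_J(s),\tag{2}
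$$

$$
\delta_J(s)=I(s_1;s_2|V_J)-I(s_1;b^J_2|V_J)-I(a^J_1;s_2|V_J)+I(a^J_1;b^J_2|V_J).
$$

This form shows how to choose test states. A block drops out whenever the outputs of the two channels are independent given $V_J$, and a one-time pad arranges this for all blocks but one. If the mutual information in the remaining block is a product, $I(x_1;y_2|V_J)=u(x)w(y)$, then

$$
\delta_J(s)=\big(u(s)-u(a^J)\big)\big(w(s)-w(b^J)\big).
$$

Sharing one secret bit makes $u$ and $w$ indicators of up-sets, which yields (C1) and (C2). A second bit yields (C3).

We prove balance in Appendix B, sufficiency of the elementary formulas in Appendix C, and necessity of the conditions in Appendix D. Appendix E shows that the conditions imply a decomposition into elementary formulas, and completes the proof.

## Appendix A: Notation and Background

All systems are finite dimensional, with no bound on the dimensions of the auxiliary variables. Logarithms are to base two. A quantum channel is an isometry from the input to the joint output. A classical channel is a stochastic map from the input to the joint output.

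Identity channels produce every state of the outputs and auxiliary variables. So uniform additivity means that $\Delta\ge0$ on all quantum states, or on all probability distributions, respectively. We regard distributions as diagonal states.

We use the following standard facts.

- Strong subadditivity [9]: $H(X|YZ)\le H(X|Y)$.
- The bound $|H(X|Y)|\le\log\dim X$.
- Classical data processing: $I(X;Y)\le I(X';Y')$ for a Markov chain $X-X'-Y'-Y$.
- Farkas' lemma: a vector $\alpha$ is a nonnegative combination of $g_1,\dots,g_k$ if and only if $\alpha\cdot v\ge0$ for every $v$ with all $g_j\cdot v\ge0$.

## Appendix B: Finite Formulas Are Balanced

The argument here is that of Lemma C.1 in [3]. Explicit states replace its appeal to the linear independence of entropies.

**Lemma 1.** *If $f_\alpha$ is finite on some channel and $\Delta\ge0$ on all probability distributions, then every block is balanced.*

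*Proof.* Put $\eta_J=\sum_s\alpha_{s,J}$ and $\theta_T=\sum_{J:\,J\cap T\ne\varnothing}\eta_J$ for $T\subseteq[n]$. Let all $V_i$ with $i\in T$ equal one uniform $k$-bit string, independent of the channel input, and let the other $V_i$ be constant. Then $f_\alpha(\mathcal N,\phi)$ is $k\theta_T$ plus a term independent of $k$, so finiteness gives $\theta_T\le0$. The same variables with constant outputs give $\Delta=k\theta_T$, so $\theta_T\ge0$.

Since $\eta_\varnothing=0$, it follows that $\sum_{J\subseteq S}\eta_J=\theta_{[n]}-\theta_{[n]\setminus S}=0$ for every $S$. Induction on $|S|$ gives $\eta_S=0$. ∎

## Appendix C: Sufficient Conditions

**Lemma 2.** *In a block with $(a^J,b^J)=(a,b)$ and $V_J=V$, every elementary formula makes a nonnegative contribution to Eq. (1) on every quantum state.*

*Proof.* Let $x\subseteq y$ and $z=y\setminus x$. The chain rule gives

$$
H(z_1z_2|x_1x_2V)=H(z_1|x_1y_2V)+H(z_2|x_1x_2V).
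$$

Hence $H(yV)-H(xV)=H(z|xV)$ contributes

$$
\big[H(z_1|x_1b_2V)-H(z_1|x_1y_2V)\big]+\big[H(z_2|a_1x_2V)-H(z_2|x_1x_2V)\big].
$$

By strong subadditivity, both brackets are nonnegative if $a\subseteq x$ and $b\subseteq y$, and both are nonpositive if $x\subseteq a$ and $y\subseteq b$. Exchanging the channels exchanges $a$ and $b$. This covers (R1) and (R2).

The contribution of $H(aV)$ is $H(a_1b_2V)+H(a_1a_2V)-H(a_1a_2V)=H(a_1b_2V)$. The contribution of $H(bV)$ is also $H(a_1b_2V)$. So (R3) contributes zero. ∎

## Appendix D: Necessary Conditions

### 1. Isolating a block

The next lemma is a one-sided version of Lemma G.3 in [3].

**Lemma 3.** *Let $p$ be a joint distribution of the outputs of both channels, each output being a bit string of fixed length. For every $T\subseteq[n]$ there is a distribution of outputs and auxiliary variables such that, for all $x,y\subseteq\Omega$,*

$$
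I(x_1;y_2|V_J)=\begin{cases}I(x_1;y_2)_p&\text{if }J=T,\\0&\text{if }J\ne T.\end{cases}
$$

*Proof.* Draw the outputs from $p$, and let $Z$ be the concatenation of the outputs of the second channel. For $i\in T$, let the $V_i$ be fresh independent uniform strings of the same length as $Z$. Replace $Z$ by $Z'=Z\oplus\bigoplus_{i\in T}V_i$, and put $V_i=Z'$ for $i\notin T$.

Given $V_T$, the outputs are distributed as $p$ up to a known shift of each. If $J\not\subseteq T$, then $V_J$ determines $Z'$. If $J\subsetneq T$, then $Z'$ is independent of $\Omega_1V_J$. ∎

### 2. Test distributions

**Lemma 4.** *Fix $a,b\subseteq\Omega$. For a distribution of the outputs, define*

$$
\delta(t)=I(t_1;t_2)-I(t_1;b_2)-I(a_1;t_2)+I(a_1;b_2).
$$

*Each of the following functions equals $\delta$ for some distribution on bit strings: $\mathbf 1_W$ for $W$ as in (C1), $-\mathbf 1_{\{s\}}$ for $s$ as in (C2), and $\mathbf 1_{\{s\}}$ for $s$ as in (C3).*

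*Proof.* Let $U$ be an up-set with $\varnothing\notin U$. We *deal* a bit $R$ to a channel *according to $U$* as follows [5]. Independently for each $t\in U$, choose $|t|$ bits uniformly subject to their parity being $R$, and give one to each output in $t$. A set of outputs in $U$ can read $R$. A set outside $U$ misses a bit from every splitting, so it sees uniform noise whatever the value of $R$.

Suppose several bits are dealt, with fresh randomness each time. Let $K(x_1)$ list the bits dealt to the first channel whose up-sets contain $x$, and define $K(y_2)$ likewise. These lists are functions of $x_1$ and $y_2$, and $x_1-K(x_1)-K(y_2)-y_2$ is a Markov chain. Data processing in both directions gives

$$
I(x_1;y_2)=I\big(K(x_1);K(y_2)\big).\tag{3}
$$

In particular, deal one uniform bit to the first channel according to $U$, and the same bit to the second according to $U'$. Then $I(x_1;y_2)=\mathbf 1_U(x)\mathbf 1_{U'}(y)$, and so

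$$
\delta(t)=\big(\mathbf 1_U(t)-\mathbf 1_U(a)\big)\big(\mathbf 1_{U'}(t)-\mathbf 1_{U'}(b)\big).\tag{4}
$$

*(C1).* We may assume that $W$ is nonempty. Take $U=U'$ to be $W$ if it is an up-set, and its complement if it is a down-set. Either way $\varnothing\notin U$, and Eq. (4) gives $\delta=\mathbf 1_W$.

*(C2).* Define the up-sets $P=\{t:s\subseteq t\}$ and $Q=\{t:t\not\subseteq s\}$, so that $P\setminus Q=\{s\}$. The set $s$ is exceptional exactly when

$$
(s\subseteq a\ \text{ or }\ b\subseteq s)\quad\text{and}\quad(s\subseteq b\ \text{ or }\ a\subseteq s).
$$

Here $s$ is not exceptional, so $s\ne\varnothing$ and one of the two clauses fails. If the first fails, then $a\notin P$ and $b\in Q$. Taking $(U,U')=(P,Q)$ gives $\delta=\mathbf 1_P(\mathbf 1_Q-1)=-\mathbf 1_{\{s\}}$. If the second fails, take $(U,U')=(Q,P)$.

*(C3).* Keep the same $P$ and $Q$. Now $s\neq\varnothing$ and $a,b\in Q\setminus P$. Let $R,R'$ be independent uniform bits. Deal $R$ to both channels according to $P$. According to $Q$, deal $R'$ to the first channel and $R\oplus R'$ to the second. This generalizes a distribution used in [3] for $(a,b)=(B,B)$.

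We have $K(a_1)=R'$ and $K(b_2)=R\oplus R'$, so $I(a_1;b_2)=0$. Equation (3) gives the other three terms of $\delta(t)$:

| $t$ | $K(t_1)$ | $K(t_2)$ | $\delta(t)$ |
|---|---|---|---|
| in $P$ only, that is, $t=s$ | $R$ | $R$ | $1-0-0$ |
| in $Q$ only | $R'$ | $R\oplus R'$ | $0-0-0$ |
| in both | $R,\ R'$ | $R,\ R\oplus R'$ | $2-1-1$ |
| in neither | empty | empty | $0-0-0$ |

Thus $\delta=\mathbf 1_{\{s\}}$. ∎

## Appendix E: From Conditions to Generators

**Lemma 5.** *A balanced block $(\alpha_s)$ that satisfies (C1)–(C3) for $(a,b)$ is a nonnegative combination of the elementary formulas for $(a,b)$.*

*Proof.* By Farkas' lemma, it suffices to prove $\alpha\cdot v\ge0$ for every real function $v$ on subsets of $\Omega$ that makes (R1)–(R3) nonnegative when $v(s)$ replaces $H(sV)$. By (R3), $v(a)=v(b)$. Since $\alpha$ is balanced, we may subtract a constant and assume $v(a)=v(b)=0$. Define

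$$
\begin{aligned}
F(s)&=\max\big(\{0\}\cup\{v(x):x\subseteq s,\ x\text{ contains }a\text{ or }b\}\big),\\
G(s)&=\max\big(\{0\}\cup\{v(y):y\supseteq s,\ y\text{ is contained in }a\text{ or }b\}\big).
\end{aligned}
$$

Both are nonnegative, $F$ is nondecreasing, and $G$ is nonincreasing.

If $s\supseteq a\cup b$, then $x=s$ is a candidate in $F(s)$. By (R1), its value is at least that of every candidate, including $v(a)=0$. Hence $F(s)=v(s)$. Also $F(a)=0$: this is the case just treated if $a\supseteq b$, and otherwise $x=a$ is the only candidate. Likewise $F(b)=0$. Reversing the inclusions and using (R2) gives $G(s)=v(s)$ for $s\subseteq a\cap b$, and $G(a)=G(b)=0$.

For $\tau\ge0$, the level set $\{F>\tau\}$ is therefore an up-set that omits $a$ and $b$. Since $F=\int_0^\infty\mathbf 1_{\{F>\tau\}}\,d\tau$, condition (C1) gives $\alpha\cdot F\ge0$. The same argument with down-sets gives $\alpha\cdot G\ge0$. It remains to check that, for every $s$,

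$$
\alpha_s\,v(s)\ge\alpha_s\big(F(s)+G(s)\big).
$$

- If $s$ is exceptional, then $v(s)=F(s)+G(s)$. This follows from the values found above, since by monotonicity $G$ vanishes on supersets of $a$ and $F$ vanishes on subsets of $a$.
- If $s$ is comparable with neither $a$ nor $b$, then $\alpha_s=0$ by (C2) and (C3).
- Otherwise $\alpha_s\le0$ by (C2). The set $s$ is itself a candidate in $F(s)$ or in $G(s)$, so $v(s)\le F(s)+G(s)$.

Summing over $s$ gives $\alpha\cdot v\ge0$. ∎

*Proof of the Theorem.* Assume statement 1 or 2. In either case $\Delta\ge0$ on all probability distributions, so the blocks are balanced by Lemma 1, and Eq. (2) holds. Fix $T\subseteq[n]$, take a distribution from Lemma 4 for $(a^T,b^T)$, and apply Lemma 3 to it. Equation (2) becomes $\sum_s\alpha_{s,T}\,\delta(s)=\Delta\ge0$. The three kinds of $\delta$ give (C1)–(C3), which proves statement 3.

Statement 3 implies statement 4 by Lemma 5.

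Assume statement 4. Lemma 2 gives $\Delta\ge0$ on all quantum states, and hence on all distributions. The elementary formulas are balanced, so $f_\alpha(\mathcal N,\phi)=\sum_{J,s}\alpha_{s,J}H(s|V_J)$. This is bounded in terms of the output dimensions, so $f_\alpha$ is finite on every channel. Statements 1 and 2 follow. ∎

## Appendix F: Formulas Minimized over Extensions

In [8] a formula is minimized over extensions of a fixed state on $\Omega$. For one auxiliary variable, the cone of a decoupling $(a,b)$ then consists of the balanced blocks $(\alpha_s)$ with $\Delta\le0$ on all states whose marginal on the outputs is a product $\rho_{\Omega_1}\otimes\rho_{\Omega_2}$.

**Corollary.** *For every finite $\Omega$ and all $a,b\subseteq\Omega$, a balanced block $\alpha$ lies in this cone if and only if $-\alpha$ satisfies (C1)–(C3). The cone is generated by the negatives of the elementary formulas.*

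*Proof.* Take $n=1$ and $T=\{1\}$ in Lemma 3. Its case $J=\varnothing$ shows that the test distributions have product output marginals. They are therefore admissible, and Lemma 4 forces (C1)–(C3) on $-\alpha$. Lemmas 5 and 2 give the generators and the converse. ∎
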